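\documentclass[a4paper]{article}
\usepackage[numbers]{natbib}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cu}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\E}{\mathcal E}
\newcommand{\Ia}{\mathcal I_a}
\newcommand{\Nn}{\mathcal N}
\newcommand{\s}{\mathbf s}

\begin{document}
\title{Limits of cumulant approximations for filtered shot noise\\ and conductance-driven membranes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The potential of a membrane driven by conductance shot noise is commonly approximated from finitely many cumulants. Brigham and Destexhe proposed a central moments expansion for the voltage cumulants and an Edgeworth series for the voltage distribution. We determine how far both can be improved, in the worst case over nonstationary Poisson inputs with one reversal potential and pulses of dimensionless area at most $a$. For any kernel with area $a$ and an exponential tail, the expansion of the $K$th cumulant converges at all input rates if and only if $Ka\le1.2564\ldots$. Allowing random pulse amplitudes, we find the optimal approximation of the $K$th voltage moment from the conductance cumulants up to order $m$, and its exact minimax error. For $a\le1$ these data determine the voltage distribution to within $\Theta(a/m)$ in Wasserstein distance. Voltage cumulants behave differently. For every $m$ we construct two inputs, each with its own kernel of area $a$, whose voltages at a given time have the same first $m$ cumulants and lie at distance at least $(1/2-o(1))\,a$ as $a\to0$. The constant $1/2$ is optimal for all large $m$. In this limit, no rule based on a fixed number of these cumulants improves on the worst-case error of the Gaussian approximation by more than an absolute factor. This barrier is absent for current-based synapses.
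\end{abstract}

\section{Introduction}
We study how accurately finitely many cumulants can describe a passive membrane driven by shot noise conductance. For stationary input, the skew of the voltage was obtained perturbatively by Richardson and Gerstner \citep{RG}, and exact moments were found by Wolff and Lindner \citep{WL}. Brigham and Destexhe \citep{BD} derived the joint cumulants for arbitrary kernels and variable rates, and proposed two approximations. Their central moments expansion (CME) expresses voltage cumulants through a few conductance cumulants. Their truncated Edgeworth series reconstructs the voltage distribution from a few voltage cumulants. They reported that raising the order of the CME beyond two could make it less accurate, and suggested that longer Edgeworth series may be needed in extreme regimes.

Later work has made high orders accessible. Privault \citep{P} obtained moments of all orders in closed form and used them in Gram--Charlier expansions. Related calculations cover Hawkes input \citep{PT} and synchronous input \citep{B}. To our knowledge, neither the convergence of the CME nor the best accuracy attainable from a given number of cumulants has been determined for this model.

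We address both questions in the worst case over inputs whose pulses have area at most $a$. For small $a$, this parameter is the size of a fast unitary postsynaptic potential, or \emph{quantum}, relative to the driving force. Our main example shows that, as $a\to0$, any fixed number of one-time voltage cumulants leaves the distribution undetermined by half a quantum. The corresponding uncertainty for current-based synapses is $O(1/m)$ quanta with $m$ cumulants. The reason for the difference is that multiplicative noise makes the voltage a nonlinear function of the spike count. A small change of kernel can adjust this function so as to restore $m$ cumulants after the possible voltage values have been displaced.

Several ingredients have precedents. The divergence of the CME comes from a moment instability of the type found for Gaussian conductances by Lindner and Longtin \citep{LL}. The duality between moment matching and polynomial approximation is a standard source of lower bounds \citep{LNS,WY}. Lattice obstructions to smooth approximations go back to Esseen \citep{E58}; our example applies to every rule, including rules that return lattice laws. For general laws, $m$ moments give a Wasserstein error proportional to the length of the support divided by $m$ \citep{KV}. For infinitely divisible laws, two moments give an error of the order of the largest jump \citep{MR}. Lemma~\ref{lem} obtains both gains at once.

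We first define the class of inputs (Sec.~\ref{sec:model}) and locate the convergence threshold of the CME (Sec.~\ref{sec:cme}). We then derive the optimal replacement for the CME (Sec.~\ref{sec:closure}) and the limits on recovering the distribution (Sec.~\ref{sec:dist}). The results are applied to the approximations and parameters of Ref.~\citep{BD} in Sec.~\ref{sec:app}. The longer proofs are given in the Appendix.

\section{Model of Conductance Shot Noise}
\label{sec:model}
This section defines the inputs, recalls the exact moments, and introduces a family of inputs used in the lower bounds.

Time is measured in units of the membrane time constant. The voltage $Y_t$, scaled to be $0$ at rest and $1$ at the reversal potential, obeys $dY/dt=-Y+(1-Y)Q$. Thus
\begin{equation}
U_t\equiv1-Y_t=\int_0^\infty\exp\Big(-s-\int_{t-s}^tQ(u)\,du\Big)\,ds .\label{eq:U}
\end{equation}
The conductance $Q=\sum_jp_j$ is a sum of nonnegative pulses, which form a Poisson process with $\sigma$-finite intensity $\nu$ on $L^1(\mathbb R)$. The class $\Ia$ consists of the inputs with $\int p\le a$ for every pulse and $\int_{-\infty}^te^u\av{Q(u)}du<\infty$ for all $t$. A \emph{single-kernel input}, as in Ref.~\citep{BD}, has pulses $g(\cdot-x_j)$, where $g$ vanishes on the negative axis, $\int g=a$, and the spikes $x_j$ arrive at rate $\lambda(x)$.

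By Campbell's formula, the $n$th cumulant function of $Q$ is $\int p(u_1)\cdots p(u_n)\,\nu(dp)$. Two inputs are \emph{$m$-equivalent} if these functions agree almost everywhere for $1\le n\le m$. A tilde marks the second input of a pair. We write $\av\cdot$ for expectations, $\cu\cdot$ for cumulants, and $c,C$ for positive constants that may change from line to line.

Fix times $t_1,\dots,t_K$. For $\s\in[0,\infty)^K$ let $|\s|=\sum s_k$ and
\[
f_\s(p)=\sum_{k=1}^K\int_{t_k-s_k}^{t_k}p(u)\,du\in[0,Ka],\qquad S_\s=\sum_jf_\s(p_j),\qquad X_\s=S_\s-\av{S_\s}.
\]
The cumulants of $S_\s$ are $\kappa_n(\s)=\int f_\s^n\,d\nu\ge0$. The Laplace functional of the Poisson process gives the formula of Ref.~\citep{BD}:
\begin{equation}
M\equiv\av{U_{t_1}\cdots U_{t_K}}=\int e^{-|\s|}\av{e^{-S_\s}}d\s,\qquad
\av{e^{-S_\s}}=\exp\Big(-\int(1-e^{-f_\s})\,d\nu\Big).\label{eq:M}
\end{equation}

A \emph{volley} has pulses $(y/\delta)\mathbf 1_{[t-\delta,t]}$, whose amplitudes $y$ form a Poisson process with finite intensity $\pi$ on $(0,a]$. If $S$ is the sum of the amplitudes, then $|U_t-e^{-S}|\le\delta$. Two volleys of equal duration are $m$-equivalent when their amplitude measures have equal moments of orders $1,\dots,m$.

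\section{Convergence of the Central Moments Expansion}
\label{sec:cme}
We write the CME as a power series and obtain its exact rate of convergence or divergence.

The CME expands $e^{-X_\s}$ and collects terms of equal degree in the fluctuations. With $\E(x)=e^x-1-x$, its generating function is
\begin{equation}
M(z)=\int e^{-|\s|-\kappa_1(\s)}\av{e^{zX_\s}}d\s
=\int\exp\Big(-|\s|+\int\big(\E(zf_\s)-f_\s\big)d\nu\Big)d\s .\label{eq:Mz}
\end{equation}
Define $\mathcal K(z)$ by inserting the functions \eqref{eq:Mz} for all subsets of the times into the moment--cumulant formula. Then $\mathcal K(-1)=\cu{U_{t_1}\cdots U_{t_K}}$. The CME of degree $m$ is the Taylor polynomial of $\mathcal K$ of degree $m$, evaluated at $z=-1$. Let $\varepsilon_m$ be the exact value minus this approximation. The formulas of Ref.~\citep{BD} have degree $2$ for the mean and degrees $2$ and $4$ for the autocovariance.

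\begin{theorem}\label{thm:cme}
Fix $K\ge1$ and $t_1,\dots,t_K$.
\begin{enumerate}
\item[(i)] Let $R_*>0$ solve $\E(KaR_*)=Ka$. Every input in $\Ia$ has $|\varepsilon_m|\le C_KR_*^{-m}$, and $\varepsilon_m\to0$ if $R_*\ge1$.
\item[(ii)] Consider a single-kernel input with constant rate $\lambda>0$ and $\int e^{\alpha u}g(u)\,du<\infty$ for some $\alpha>0$. Let $R>0$ solve $\lambda\,\E(KaR)=K(1+\lambda a)$. Then $\varepsilon_m\sim c\,(-1/R)^{m+1}$ for some $c>0$. In particular, the CME converges if and only if
\begin{equation}
\lambda\,(e^{Ka}-1-2Ka)<K.\label{eq:crit}
\end{equation}
\end{enumerate}
Consequently, for each kernel as in (ii), $(\sup_{\lambda(\cdot)}|\varepsilon_m|)^{1/m}\to1/R_*$. The CME converges for all rates exactly when $Ka\le a_*$, where $a_*=1.2564\ldots$ is the positive root of $e^x=1+2x$.
\end{theorem}

\begin{proof}
The cumulants of $X_\s$ are nonnegative, so the Taylor coefficients $M_n$ of $M(z)$ are nonnegative. Convexity gives $\E(R_*y)\le y$ on $[0,Ka]$. Hence $\sum_nM_nR_*^n=M(R_*)\le1$, and the same holds for every subset of the times. The norm $\sum_n|M_n|R_*^n$ is submultiplicative, so $\sum_n|\mathcal K_n|R_*^n\le C_K$. If $R_*\ge1$, the series converges absolutely to $\mathcal K(-1)$ and we bound its tail. If $R_*<1$, we bound the partial sum and $\mathcal K(-1)$ separately. This proves (i).

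Part (ii) is proved in Appendix~\ref{app:pole}. The consequences follow because $R\downarrow R_*$ as $\lambda\to\infty$, and $R_*\ge1$ is equivalent to $\E(Ka)\le Ka$.
\end{proof}

\section{Optimal Cumulant Closure}
\label{sec:closure}
A \emph{closure of order $m$} is any rule that predicts a voltage statistic from $a$ and the first $m$ cumulant functions of $Q$. The CME is one example. We now find the best closure for the moments.

Let $\eta_m(A)$ be the least $\eta$ for which a polynomial $P(y)=\sum_{n=1}^mP_ny^n$ satisfies
\begin{equation}
|1-e^{-y}-P(y)|\le\eta\,(1-e^{-y})\qquad(0\le y\le A).\label{eq:eta}
\end{equation}
Then $0<\eta_m(A)<1$. Put $\omega(\eta)=\max_{x\ge0}e^{-x}\sinh(\eta x)$, so that $\omega(\eta)\sim\eta/e$ as $\eta\to0$.

\begin{theorem}\label{thm:closure}
For $m,K\ge1$, the smallest worst-case error over $\Ia$ of a closure of order $m$ for $\av{U_t^K}$ is exactly $\omega(\eta)$, where $\eta=\eta_m(Ka)$. It is attained by making in Eq.~\eqref{eq:M} the replacement
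\begin{equation}
\av{e^{-S_\s}}\longrightarrow e^{-x}\cosh(\eta x),\qquad x=\frac1{1-\eta^2}\sum_{n=1}^mP_n\kappa_n(\s),\label{eq:opt}
\end{equation}
where $P$ is optimal in Eq.~\eqref{eq:eta}. This rule obeys the same error bound at unequal times. Moreover,
\begin{equation}
e^{-A}\le\frac{\eta_m(A)}{2(A/4)^m/(m+1)!}\le e^A.\label{eq:size}
\end{equation}
For the $K$th moment or cumulant of $Y_t$, the minimax error is $(1+o(1))\,\omega(\eta)$ as $m\to\infty$.
\end{theorem}

\begin{proof}
Let $I=\int(1-e^{-f_\s})d\nu$. Integrating Eq.~\eqref{eq:eta} gives $|I-(1-\eta^2)x|\le\eta I$, that is, $(1-\eta)x\le I\le(1+\eta)x$. The error of Eq.~\eqref{eq:opt} is therefore at most $e^{-x}\sinh\eta x\le\omega(\eta)$. Integration against the probability measure $e^{-|\s|}d\s$ preserves this bound.

For the lower bound, let $\eta^\epsilon$ be the distance in $C[\epsilon,Ka]$ from the constant $1$ to the span of $y^n/(1-e^{-y})$, $1\le n\le m$. The minimizing polynomials stay bounded as $\epsilon\to0$, so $\eta^\epsilon\to\eta$. By the Hahn--Banach theorem, some signed measure $\beta$ of total variation $1$ and total mass $\eta^\epsilon$ annihilates this span. Its positive and negative parts $\beta_\pm$ have masses $(1\pm\eta^\epsilon)/2$. For $x>0$, the measures $2x\,\beta_\pm(dy)/(1-e^{-y})$ have equal moments of orders $1,\dots,m$. Their images under $y\mapsto y/K$ define $m$-equivalent volleys with $\av{U_t^K}\to e^{-(1\pm\eta^\epsilon)x}$ as $\delta\to0$. A closure makes the same prediction for both, so it errs by at least half their difference on one of them. Let $\epsilon\to0$ and maximize over $x$.

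For Eq.~\eqref{eq:size}, divide Eq.~\eqref{eq:eta} by $y$ and set $\varphi(y)=\int_0^1e^{-uy}du$. Bernstein's formula \citep{Me} states that the uniform distance on $[0,A]$ from $\varphi$ to the polynomials of degree below $m$ is $2(A/4)^m|\varphi^{(m)}(y_0)|/m!$ for some $y_0\in[0,A]$. Both $\varphi$ and $(m+1)|\varphi^{(m)}|$ lie in $[e^{-A},1]$, which gives the bounds.

Finally, the $K$th moment or cumulant of $Y_t$ equals $\pm\av{U_t^K}$ plus a polynomial in lower moments of $U_t$. Those moments lie in $[0,1]$ and are determined to within $o(\omega(\eta))$ by Eq.~\eqref{eq:size}.
\end{proof}

The lower bound uses random amplitudes. It also holds for single-kernel inputs if the rule replaces $\av{e^{-S_\s}}$ by a bounded continuous function of $\kappa_1(\s),\dots,\kappa_m(\s)$ that does not depend on the kernel, as the CME does. Indeed, with $g=(a/\delta)\mathbf 1_{[0,\delta]}$, a spike at $t-\delta y/a$ has delivered area $y$ by time $t$. A variable rate therefore reproduces, on all windows longer than $\delta$, any volley with an absolutely continuous amplitude measure. Such measures are weakly dense.

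\section{Recovery of the Probability Distribution}
\label{sec:dist}
We compare three kinds of data: voltage cumulants under additive noise, conductance cumulants, and voltage cumulants under multiplicative noise. The first two give an error of $O(1/m)$ quanta, and the third does not.

Throughout this section $a\le1$ and $m\ge2$. Errors are measured by the Wasserstein distance $W$, which is the $L^1$ distance between distribution functions. Equivalently, it is the largest difference between expectations of a bounded $1$-Lipschitz function. The first definition also covers signed approximations such as Edgeworth series.

\subsection{Additive Noise}
Let $\zeta$ be a symmetric random variable, independent of all others, whose characteristic function is smooth and supported in $[-1,1]$.

\begin{lemma}\label{lem}
Let $L,\tilde L$ be infinitely divisible, with L\'evy measures carried by $[-b,b]$ and the same first $m\ge2$ cumulants. For $T=m/(20b)$ and an absolute constant $C$,
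\[
W(L+\zeta/T,\tilde L+\zeta/T)\le Cb\,2^{-m/3},\qquad\text{and hence}\qquad W(L,\tilde L)\le Cb/m .
\]
\end{lemma}

The proof is in Appendix~\ref{app:id}. The bound does not depend on the variance. For a current-based membrane, $dY/dt=-Y+Q$, the voltage is infinitely divisible with jumps in $[0,a]$. Its first $m$ cumulants therefore determine its law to within $Ca/m$.

\subsection{Conductance Cumulants}
We return to Eq.~\eqref{eq:U}. Let $D^Q_m(a)$ be the supremum of $W(Y_t,\tilde Y_t)$ over $m$-equivalent pairs in $\Ia$.

\begin{theorem}\label{thm:Q}
There are absolute constants such that $c\,a/m\le D^Q_m(a)\le C\,a/m$ for all $a\le1$ and $m\ge2$.
\end{theorem}

\begin{proof}
The upper bound is proved in Appendix~\ref{app:Q}. For the lower bound, put $d=a/(2m+2)$ and $y_j=a/2+jd$ for $1\le j\le m+1$. Some nonzero signed measure $\beta$ on these points annihilates $y,\dots,y^m$. Scale it so that $\beta_+$ has mass $1$, and use $\beta_\pm$ as amplitude measures. Under $\beta_+$, with probability $1/e$ there is exactly one pulse, and then $S\in\operatorname{supp}\beta_+$. Under $\beta_-$, the sum $S$ lies in $\{0\}\cup\operatorname{supp}\beta_-\cup[a+2d,\infty)$, which is at distance at least $d$ from $\operatorname{supp}\beta_+$. The two laws of $e^{-S}$ are thus at distance at least $e^{-3}d$. Let $\delta\to0$.
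\end{proof}

\subsection{Voltage Cumulants}
Edgeworth and Gram--Charlier series use the cumulants of $Y_t$ at a single time. Let $D^Y_m(a)$ be the supremum of $W(Y_t,\tilde Y_t)$ over pairs in $\Ia$ for which the first $m$ of these cumulants coincide.

\begin{theorem}\label{thm:Y}
\leavevmode
\begin{enumerate}
\item[(i)] For every $m\ge2$, $\liminf_{a\to0}D^Y_m(a)/a\ge1/2$. This remains true for pairs of single-kernel inputs, with a different kernel allowed for each.
\item[(ii)] There is an absolute $m_0$ such that $\lim_{a\to0}D^Y_m(a)/a=1/2$ for every $m\ge m_0$.
\item[(iii)] For every input in $\Ia$, the Gaussian law with the mean and variance of $Y_t$ is within $Ca$ of the law of $Y_t$, where $C$ is absolute.
\end{enumerate}
\end{theorem}

By (i) and the triangle inequality, every rule based on $a$ and $m$ such cumulants has worst-case error at least $(1/4-o(1))\,a$. By (iii), two cumulants already attain this order. Parts (ii) and (iii) are proved in Appendix~\ref{app:Y}.

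\begin{proof}[Proof of (i)]
Fix $m$ and $\epsilon\in(0,1/2)$. Implied constants may depend on both.

\emph{The kernels.} Let $\rho>0$ be continuous on $[0,1]$ with $\int\rho=1-e^{-\delta}<1$. Define $f$ by $\int_0^{f(s)}\rho=1-e^{-s}$ on $[0,\delta]$, with $f=0$ to the left and $f=1$ to the right. The kernel $g(v)=af'(\delta-v)$ is nonnegative and bounded, and has area $a$. Spikes at times $t-\delta-\tau_j$, with $\tau_j\ge0$, give
\begin{equation}
U_t=\int_0^\infty\exp\Big(-s-a\sum_jf(s-\tau_j)\Big)ds .\label{eq:burst}
\end{equation}
If there are $n$ spikes and all $\tau_j=0$, this equals $\gamma(an)$, where
\[
\gamma(x)=e^{-x}+\int_0^1(e^{-xy}-e^{-x})\,\rho(y)\,dy .
\]
The function $\gamma$ is decreasing, and all its derivatives are bounded by $1$ on $[0,\infty)$.

The functions $y^ke^{-\epsilon y}-e^{-\epsilon}$, $0\le k<m$, are linearly independent. We can therefore choose $\rho_u$, affine in $u=(u_0,\dots,u_{m-1})$ and with $\rho_0\equiv\epsilon$, such that
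\[
\gamma_u^{(k)}(\epsilon)=\gamma_0^{(k)}(\epsilon)+u_k\qquad(0\le k<m).
\]
For small $u$ this defines a kernel as above. Let the input $(x,u)$ have this kernel and a rate that is constant on $[t-\delta-a^{m+1},t-\delta]$, zero elsewhere, and of total mass $x/a$. Its spike count $N$ is Poisson with mean $x/a$. Since $f$ is Lipschitz,
\begin{equation}
|U_t-\gamma_u(aN)|\le Ca^{m+1}\,aN.\label{eq:spread}
\end{equation}

\emph{The cumulants.} Write $aN=x+X$. Then $X$ is centered and its $j$th cumulant is $xa^{j-1}$ for $j\ge2$. Replacing $U_t$ by the Taylor polynomial of $\gamma_u(x+X)$ of degree $2m-1$ makes an error $O(a^m)$ in every $L^q$, and hence in every cumulant.

By the Leonov--Shiryaev formula \citep{LS}, the joint cumulant of $X^{n_1},\dots,X^{n_k}$ is the sum of $\prod_Bxa^{|B|-1}$ over the partitions of the $\sum n_i$ factors that have no singletons and connect all $k$ groups. Connectedness requires $\sum_B(|B|-1)\ge k-1$. In the case of equality there are at most $k-1$ blocks, and each meets any group at most once. Then $n_i\le k-1$. If $n_i=k-1$, the blocks pair the factors of group $i$ with the other groups, each of which has a single factor. There are $(k-1)!$ such pairings. It follows that, uniformly for $(x,u)$ near $(\epsilon,0)$,
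\[
\cu{U_t^k}=a^{k-1}\big(G_k(x,u)+O(a)\big)\qquad(1\le k\le m),
\]
where $G_1=\gamma_u(x)$, $G_2=x\gamma_u'(x)^2$, and for $k\ge3$
\[
G_k=k\,\big(x\gamma_u'(x)\big)^{k-1}\gamma_u^{(k-1)}(x)+\text{a polynomial in }x,\gamma_u'(x),\dots,\gamma_u^{(k-2)}(x).
\]
The Jacobian $J=\partial_uG(\epsilon,0)$ is triangular, with nonzero diagonal entries $k(\epsilon\gamma_0'(\epsilon))^{k-1}$.

\emph{Exact matching.} Compare the inputs $(\epsilon,0)$ and $(\epsilon+a/2,u)$, whose mean spike counts differ by one half. Let $\Phi_k(u)$ be $a^{1-k}$ times the $k$th cumulant of $U_t$ for the second input minus that for the first. The map $\Phi$ is continuous by Eq.~\eqref{eq:burst}, and $\Phi(u)=Ju+O(|u|^2+a)$. For small $a$, the map $u\mapsto u-J^{-1}\Phi(u)$ therefore sends a ball of radius $Ca$ into itself. Brouwer's theorem gives $u=O(a)$ with $\Phi(u)=0$. All $m$ cumulants now agree exactly.

\emph{The distance.} Put $d=a|\gamma_0'(\epsilon)|$. Since $\av{U_t}=\gamma_u(x)+\tfrac12ax\gamma_u''(x)+O(a^2)$, equality of the means gives $u_0=d/2+O(a^2)$. In the range $|an-\epsilon|\le2a^{1/3}$ we then have
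\[
\gamma_0(an-a)-\gamma_0(an)=d+o(a),\qquad\gamma_u(an)-\gamma_0(an)=d/2+o(a).
\]
Both inputs satisfy $|aN-\epsilon|\le a^{1/3}$ with probability tending to $1$. Take as test function the distance to the set $\{\gamma_0(an):n\ge0\}$. By Eq.~\eqref{eq:spread}, its mean is $o(a)$ for the first input and at least $d/2-o(a)$ for the second. Finally, $|\gamma_0'(\epsilon)|\ge(1-\epsilon)e^{-\epsilon}$, and $\epsilon$ is arbitrarily small.
\end{proof}

\section{Consequences for Membrane Models}
\label{sec:app}
We quantify how much can be gained over the second order CME, and then evaluate the convergence criterion for the parameters of Ref.~\citep{BD}.

\subsection{Low Orders for Weak Synapses}
As $a\to0$, the worst-case errors for $\av{Y_t}$ over $\Ia$ are asymptotic to the following values.
\begin{center}
\begin{tabular}{ll}
\hline
CME of degree 2 & $\max_{x\ge0}|\chi(x)|\,a^2\approx0.0317\,a^2$, where $\chi(x)=e^{-x}(x^2/8-x/6)$\\
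CME of degree 3 & $a^2/(2e^2)\approx0.0677\,a^2$\\
Optimal closure of order 2 & $a^2/(48e)\approx0.0077\,a^2$\\
Optimal closure of order 3 & $a^3/(768e)$\\
\hline
\end{tabular}
\end{center}
The last two rows follow from Theorem~\ref{thm:closure}. For the first two, Eq.~\eqref{eq:M} and $\kappa_n\le a^{n-1}\kappa_1$ give, uniformly over inputs and windows,
\[
\av{e^{-S_s}}=e^{-\kappa_1}\big(1+\kappa_2/2-\kappa_3/6+\kappa_2^2/8\big)+O(a^3).
\]
At degree $3$ the leading error is $e^{-\kappa_1}\kappa_2^2/8\le a^2/(2e^2)$. At degree $2$ it is $e^{-\kappa_1}(\kappa_2^2/8-\kappa_3/6)$. If this is positive, it is at most $a^2\chi(\kappa_1)$, because $\kappa_3\ge\kappa_2^2/\kappa_1$ and $\kappa_2\le a\kappa_1$. If it is negative, it is at least $a^2\chi(\kappa_2/a)$, because $\kappa_3\le a\kappa_2$. Short volleys with the single amplitude $a$ attain these bounds in the limit. The maximum of $|\chi|$ is at $x=(5-\sqrt{13})/3$.

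In this limit, the worst-case error of the second order formula can be reduced by a factor of about $4.14$ using the same data, and by no more. Adding the third order term more than doubles it. This is consistent with the numerical observation in Ref.~\citep{BD}.

\subsection{Divergence for Strong Synapses}
The exponential and alpha kernels of Ref.~\citep{BD}, with amplitude parameter $h$, have $a=h\tau_s/\tau=h/8$. For the $4$~nS synapse, $a=0.05$, and the CME converges at every rate for $K\le25$. For $h=4$ and a sustained rate of $500$~Hz, we have $a=1/2$ and $\lambda=10$. Then $R\approx1.85$, $1.23$, $0.96$ and $0.81$ for $K=1,\dots,4$, so the expansions of the third and fourth cumulants diverge. For the $80$~nS synapse, $a=1$, and Eq.~\eqref{eq:crit} shows that the expansion of the variance diverges at all sustained rates above $42$~Hz.

The simulations of Ref.~\citep{BD} have a finite expected number of spikes. In that case Eq.~\eqref{eq:Mz} is entire and the series eventually converges. By dominated convergence, however, each truncation tends to its stationary value as the onset of a constant rate recedes. The convergence is therefore not uniform in the stimulus duration when Eq.~\eqref{eq:crit} fails.

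\section{Discussion}
The two approximations of Ref.~\citep{BD} have different limits. The failure of the CME at high order can be repaired: Eq.~\eqref{eq:opt} uses the same data and converges factorially at every synaptic strength. The limit on distributions applies to every rule based on a fixed number of one-time voltage cumulants. For weak synapses the remaining uncertainty is half a quantum, once $m\ge m_0$.

These are worst-case statements for one reversal potential. The lower bounds in Theorems~\ref{thm:closure}--\ref{thm:Y} use brief bursts of input and concern rules that are not given the pulse shapes and amplitudes. They do not exclude better accuracy for slowly varying rates or a known kernel. We have not determined the least possible $m_0$. The proof uses only three cumulants when the standard deviation is large compared with a quantum.

\appendix
\section*{Appendix}

\section{Stationary Singularity of the Expansion}
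\label{app:pole}
We prove Theorem~\ref{thm:cme}(ii). Let $n(x)$ be the number of windows $[t_k-s_k,t_k]$ that contain $x$. A spike at $x$ contributes $F(x)=\int g(u)\,n(x+u)\,du$ to $S_\s$. Since $\int F=a|\s|$, the exponent in Eq.~\eqref{eq:Mz} is
\[
-\int D_{n(x)}(z)\,dx+B(\s,z),\qquad D_j(z)=j(1+\lambda a)-\lambda\E(jaz),\qquad B=\lambda\int\big(\E(zF)-\E(zan)\big)dx .
\]
We have $\int|F-an|\le2K\int ug(u)\,du$, so $B$ is bounded uniformly in $\s$ for bounded $z$.

Because $\E(x)/x$ is strictly increasing, the positive zero of $D_j$ strictly decreases with $j$. For $j=K$ it is $R$. Also $\operatorname{Re}D_j(z)\ge D_j(|z|)$. We can thus choose $R_1>R$ such that $\operatorname{Re}D_j(z)\ge cj$ for $j<K$ and $|z|\le R_1$. All moments with fewer than $K$ factors are then holomorphic in $|z|<R_1$, and so is $\mathcal K-M$.

Write $\s=\mathbf v+(r,\dots,r)$ with $r=\min s_k$. Then $d\s=dr\,d\mathbf v$, where $\mathbf v$ ranges over the faces of the orthant (a single point if $K=1$). The set $\{n=K\}$ has length $r+O(1)$, and $\int_{n<K}n=|\mathbf v|+O(1)$. The integrand of Eq.~\eqref{eq:Mz}, multiplied by $e^{rD_K(z)}$, is therefore bounded by $Ce^{-c|\mathbf v|}$ for $|z|\le R_1$.

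Let $t_0=\min t_k$ and $b=\max(t_k-s_k)$, so that $t_0-b=r+O(1)$. For $r\ge\max t_k-t_0$, the quantity $\int D_{n(x)}dx-rD_K$ does not depend on $r$. Split the integral defining $B$ at $b$.
\begin{itemize}
\item For $x\ge b$, the integrand is unchanged if all left endpoints are moved to $-\infty$. The resulting integrand does not depend on $\s$ and is $O(e^{-\alpha(t_0-x)})$ for $x<t_0$.
\item For $x<b$, moving all right endpoints to $+\infty$ changes the integrand by $O(e^{-\alpha(t_0-x)})$. The resulting integral does not depend on $r$, by translation.
\end{itemize}
Hence $B=B_\infty(\mathbf v,z)+O(e^{-\alpha r})$ uniformly in $\mathbf v$. Integrating over $\mathbf v$ gives
\[
M(z)=\int_0^\infty e^{-rD_K(z)}\big(A(z)+O(e^{-\alpha r})\big)dr\qquad(|z|<R).
\]
Here $A$ and the remainder are holomorphic in $|z|<R_1$, the remainder bound is uniform there, and $A(R)>0$. Thus $\mathcal K-A/D_K$ is holomorphic in a disc of radius greater than $R$.

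The Taylor coefficients of $\E$ are positive from degree $2$ on, so the only zero of $D_K$ in $|z|\le R$ is the simple zero at $R$. Therefore $\mathcal K(z)=c_0/(1-z/R)+H(z)$, with $c_0>0$ and $H$ holomorphic in a larger disc. The pole term has truncation error $c_0(-1/R)^{m+1}/(1+1/R)$ at $z=-1$.

If $R\ge1$, this representation holds at $-1$, since Eq.~\eqref{eq:Mz} is continuous on $[-1,0]$, and the truncation error of $H$ is $o(R^{-m})$. If $R<1$, fixed constants and the partial sums of $H$ are $o(R^{-m})$. This proves the asymptotic formula in both cases. Finally, $R>1$ is equivalent to Eq.~\eqref{eq:crit}.\qed

\section{Infinitely Divisible Laws with Equal Cumulants}
\label{app:id}
We prove Lemma~\ref{lem}. Take $b=1$, mean zero and variance $\sigma^2>0$. The characteristic exponent of $L$ is
\[
\psi(\theta)=\int(e^{i\theta y}-1-i\theta y)\,y^{-2}\varrho(dy),
\]
where the Kolmogorov measure $\varrho$ on $[-1,1]$ has mass $\sigma^2$. The measures $\varrho,\tilde\varrho$ have equal moments of orders $0,\dots,m-2$. Put $\Psi=-\operatorname{Re}\psi$.

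Fix $0<|\theta|\le T=m/20$. The idea is to interpolate $e^{i\theta y}$ at the zeros of $1-\cos\theta y$, which makes the error small relative to $\Psi$. Use each point of $(2\pi/\theta)\mathbb Z\cap[-2,2]$ as a double node. This takes $2+4\lfloor|\theta|/\pi\rfloor\le m+1$ nodes. Add nodes at $0$ until there are $m+1$, and let $P$ be the Hermite interpolant. If $d$ is the distance from $y\in[-1,1]$ to the lattice, then $1-\cos\theta y\ge2\theta^2d^2/\pi^2$. The Hermite--Genocchi remainder formula gives
\[
|e^{i\theta y}-P(y)|\le\frac{|\theta|^{m+1}3^{m-1}d^2}{(m+1)!}
\le\frac{\pi^2(3|\theta|)^{m-1}}{2\,(m+1)!}(1-\cos\theta y)\le2^{-m}\frac{|\theta|}T(1-\cos\theta y).
\]
For the last step, $\pi^2(3m/20)^{m-1}/(2(m+1)!)$ is below $1/4$ at $m=2$, and its successive ratios are below $3e/20<1/2$. Since $(P-1-i\theta y)/y^2$ is a polynomial of degree at most $m-2$, we obtain
\[
|\psi-\tilde\psi|\le2^{-m}\frac{|\theta|}T(\Psi+\tilde\Psi),\qquad\text{and so}\qquad\Psi/2\le\tilde\Psi\le2\Psi .
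\]
The function $A=(e^\psi-e^{\tilde\psi})/\theta$ therefore satisfies $|A|\le C2^{-m}\Psi e^{-\Psi/2}$. Its derivative is
\[
A'=\psi'A+e^{\tilde\psi}(\psi'-\tilde\psi')/\theta-A/\theta .
\]
Cauchy--Schwarz gives $|\psi'|\le\sigma\sqrt{2\Psi}$. Hence $|\psi'-\tilde\psi'|/|\theta|\le C\sigma\sqrt\Psi$ for $|\theta|\ge1$. The same bound holds for $|\theta|\le1$, where $|\psi'-\tilde\psi'|\le\sigma^2\theta^2$ and $\Psi\ge c\sigma^2\theta^2$. Using also $\sqrt\Psi\le\sigma|\theta|$, we find
\[
|A|\le C2^{-m}e^{-\Psi/4},\qquad|A'|\le C\sigma e^{-\Psi/4}.
\]
As in Esseen's concentration bound \citep{E68}, Jensen's inequality for $\varrho/\sigma^2$ yields
\[
\int_{-T}^Te^{-\Psi/2}d\theta\le\sup_{0<y\le1}\int_{-T}^T\exp\Big(-\frac{\sigma^2}{\pi^2}\operatorname{dist}\big(\theta,\tfrac{2\pi}y\mathbb Z\big)^2\Big)d\theta\le\frac{Cm}{1+\sigma}.
\]
The difference $H$ of the smoothed distribution functions has Fourier transform $\hat H=iA\av{e^{i\theta\zeta/T}}$. Carlson's inequality,
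\begin{equation}
\|H\|_1^2\le\|\hat H\|_2\,\|\hat H'\|_2,\label{eq:carlson}
\end{equation}
now gives $\|H\|_1^2\le Cm2^{-m}$. This proves the first bound. Removing the smoothing costs at most $2\av{|\zeta|}/T$.\qed

\section{Upper Bound from Conductance Cumulants}
\label{app:Q}
We complete the proof of Theorem~\ref{thm:Q}. Take $K=1$ and write $\mu_s=\kappa_1(s)$ and $w_s=e^{-s-\mu_s}$. From $\kappa_n\le a^{n-1}\mu_s$ and $1-e^{-y}\ge y/2$ on $[0,1]$ we get, for $k\ge1$,
\begin{equation}
\|X_s\|_k\le C_k\sqrt{a(1+\mu_s)},\qquad\|e^{-S_s}\|_k\le e^{-\mu_s/(2k)}.\label{eq:mom}
\end{equation}
The remainder of the quadratic Taylor expansion of $e^{-S_s}$ about $\mu_s$ is at most $(e^{-\mu_s}+e^{-S_s})|X_s|^3$. By H\"older's inequality,
\begin{equation}
U_t=\int_0^\infty w_s\big(1-X_s+\tfrac12X_s^2\big)ds+\mathcal R,\qquad\|\mathcal R\|_k\le C_ka^{3/2}.\label{eq:quad}
\end{equation}

\subsection{The case $a\le m^{-2}$}
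Split the input into $n=m^2$ independent parts of intensity $\nu/n$, so that $X_s=\sum_jX_s^j$. The sum $\sum_j(X_s^j)^2$ has mean $\kappa_2$ and variance $2\kappa_2^2/n+\kappa_4$. Hence $\|U_t-V\|_1\le C(a/m+a^{3/2})\le Ca/m$, where
\[
V=\int_0^\infty w_s\Big(1+\tfrac12\kappa_2(s)-\sum_jX_s^j+\sum_{i<j}X_s^iX_s^j\Big)ds .
\]
The functions $w$ and $\kappa_2$ are common to the two inputs, and $V$ is affine in each part.

Replace the parts one at a time by those of the second input. At step $j$, condition on the other parts and let $\bar X_s$ be their sum. Then $V$ is a constant plus $\int w_s(\bar X_s-1)X_s^j\,ds$. This variable is infinitely divisible, and the replacement preserves its first $m$ cumulants. Its jumps are bounded by $a(1+\Theta)$, where $\Theta=\int w_s|\bar X_s|ds$ satisfies $\av{\Theta^2}\le a$.

Add $\zeta/T$ to $V$, with $T=m/(40a)$. On $\{\Theta\le1\}$, the first bound of Lemma~\ref{lem} shows that the step costs at most $Ca2^{-m/3}$. On $\{\Theta>1\}$, the second bound gives $Ca\Theta^2/m$. In total,
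\[
W(U_t,\tilde U_t)\le Ca/m+Cm^2\big(a2^{-m/3}+a^2/m\big)\le Ca/m .
\]

\subsection{The case $a>m^{-2}$}
Let $\phi$ be bounded and $1$-Lipschitz, and put $\phi_T=\av{\phi(\cdot+\zeta/T)}$ with $T=m/(20a)$. Then $\|\phi-\phi_T\|_\infty\le Ca/m$. The function $\phi_T$ is entire, with $|\phi_T'(z)|\le e^{T|\operatorname{Im}z|}$.

Give the pulses of both inputs independent uniform labels in $[0,1]$. At stage $r$, keep the pulses of the first input with label above $r$ and those of the second with label below $r$. This is an input with intensity $(1-r)\nu+r\tilde\nu$. Summing the jumps in $r$ with the Mecke formula \citep{LP} gives
\[
\langle\phi_T(\tilde U_t)\rangle-\av{\phi_T(U_t)}=\int_0^1dr\int\av{G_p(1)}_r(\tilde\nu-\nu)(dp),\qquad G_p(z)=\phi_T(U_t[Q+zp])-\phi_T(U_t[Q]).
\]
The jumps are absolutely summable because $\int e^{-s}\mu_sds<\infty$.

Given $Q$, the $n$th Taylor coefficient of $G_p$ is an integral of products $f_{s_1}(p)\cdots f_{s_n}(p)$. For $n\le m$ its integrals against $\nu$ and $\tilde\nu$ cancel. Put $d_p=\int e^{-s-S_s}f_s(p)\,ds\le a$. For $|z|\le2$ we have $|e^{-zf_s}-1|\le7f_s$, and so $|G_p(z)|\le7d_pe^{7aT}$. By Cauchy's estimate, the terms of degree above $m$ contribute at most $7d_p2^{-m}e^{7m/20}$ at $z=1$. By Eq.~\eqref{eq:mom},
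\[
\int\av{d_p}_r(\nu+\tilde\nu)(dp)\le2\int_0^\infty e^{-s}\mu_se^{-\mu_s/2}ds\le2 .
\]
Thus $W(U_t,\tilde U_t)\le Ca/m+14e^{-m/3}$, which is at most $Ca/m$ when $a>m^{-2}$.\qed

\section{Upper Bound from Voltage Cumulants}
\label{app:Y}
We prove Theorem~\ref{thm:Y}(ii) and (iii). Let $I_1,I_2$ be the single and double compensated Poisson integrals \citep{LP}, and let $\Nn$ be standard normal. We have $X_s^2=\kappa_2(s)+I_1(f_s^2)+I_2(f_s\otimes f_s)$. As in Eq.~\eqref{eq:mom}, $\|I_1(f_s^2)\|_k\le C_ka^{3/2}\sqrt{1+\mu_s}$. Equation~\eqref{eq:quad} then gives, in every $L^k$,
\[
Z\equiv\frac{Y_t-\av{Y_t}}a=L-q+O(\sqrt a),\qquad L=I_1(\ell),\qquad q=I_2(\beta),
\]
where $\ell=a^{-1}\int w_sf_s\,ds\in[0,1]$ and $\beta=(2a)^{-1}\int w_s\,f_s\otimes f_s\,ds\ge0$. Moreover $\|q\|_k\le C_k$ and $\av{Lq}=0$.

Let $\sigma^2=\av{L^2}$ and $\Gamma_{sr}=\int f_sf_r\,d\nu\in[0,a\mu_s]$. Then $\iint w_sw_r\Gamma_{sr}=a^2\sigma^2$ and $\iint w_sw_r\Gamma_{sr}^3\le Ca^3$. By Cauchy--Schwarz,
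\begin{equation}
\av{q^2}=\frac1{2a^2}\iint w_sw_r\Gamma_{sr}^2\,ds\,dr\le C\sigma\sqrt a,\qquad\text{so}\qquad\|Z\|_2=\sigma+O(\sqrt a).\label{eq:q}
\end{equation}
Lemma~\ref{lem} with $m=2$ gives $W(L,\sigma\Nn)\le C$, and (iii) follows.

For (ii), take any sequence of pairs with $m\ge3$ equal cumulants and $a\to0$. We must show that $\limsup W(Z,\tilde Z)\le1/2$. By Eq.~\eqref{eq:q}, $\sigma-\tilde\sigma\to0$. Passing to a subsequence, either both stay bounded or both tend to infinity.

\subsection{Bounded variance}
By Eq.~\eqref{eq:q} and interpolation, $Z-L\to0$ in every $L^k$. Along a subsequence, the Kolmogorov measures of $L$ and $\tilde L$ converge weakly on $[0,1]$. Then $Z$ and $\tilde Z$ converge, in $W$ and in all moments, to infinitely divisible laws with jumps in $[0,1]$. These limits have $m$ equal cumulants. By Lemma~\ref{lem} their distance is at most $C/m$, which is at most $1/2$ for $m\ge m_0$.

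\subsection{Growing variance}
Fix $T<2\pi$. Let $\mathcal B$ be the class of bounded functions with spectrum in $[-T,T]$ and $\|\phi'\|_\infty\le1$. We claim that, uniformly over $\mathcal B$,
\begin{equation}
\av{\phi(Z)}=\av{\phi(\sigma\Nn)}+\tfrac16\av{Z^3}\av{\phi'''(\sigma\Nn)}+o(1).\label{eq:edge}
\end{equation}
Gaussian integration by parts gives $|\av{\phi^{(j+1)}(z+\sigma\Nn)}|\le C_j\sigma^{-j}$, which we use throughout.

\emph{The linear part.} On a compact subset of $(-2\pi,2\pi)$, the exponent of $L$ satisfies
\[
\Psi\ge c\sigma^2\theta^2,\qquad\psi=-\tfrac12\sigma^2\theta^2-\tfrac i6\av{L^3}\theta^3+O(\sigma^2\theta^4),\qquad\psi'=-\sigma^2\theta+O(\sigma^2\theta^2),
\]
and $0\le\av{L^3}\le\sigma^2$. Hence $A=\theta^{-1}\big[e^\psi-e^{-\sigma^2\theta^2/2}(1-\tfrac i6\av{L^3}\theta^3)\big]$ obeys
\[
|A|\le C\sigma^{-1}e^{-c\sigma^2\theta^2},\qquad|A'|\le C\sigma e^{-c\sigma^2\theta^2}.
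\]
Multiply $A$ by a smooth cutoff that equals $1$ near $[-T,T]$ and is supported in $(-2\pi,2\pi)$, and apply Eq.~\eqref{eq:carlson}. This proves Eq.~\eqref{eq:edge} with $L$ in place of $Z$, with error $O(\sigma^{-1/2})$. By Bernstein's inequality $\phi'(z+\cdot)/T\in\mathcal B$, so we also have, uniformly in $z$,
\begin{equation}
\av{\phi'(z+L)}=\av{\phi'(z+\sigma\Nn)}+o(1).\label{eq:local}
\end{equation}

\emph{The quadratic part.} Fix $\delta\in(0,1)$ and split the input into independent parts with intensities $\delta\nu$ and $(1-\delta)\nu$. Write $L=L_1+L_2$, and let $q_2$ be the double integral of $\beta$ over the second part. Then $\|q-q_2\|_2\le C\sqrt\delta$. Put $\xi(z)=\langle\phi'(z+\sqrt\delta\,\sigma\Nn)\rangle$, so that $\|\xi^{(j)}\|_\infty=O_\delta(\sigma^{-j})$. Applying Eq.~\eqref{eq:local} to $L_1$ gives
\[
\av{\phi(L-q_2)}-\av{\phi(L)}=-\int_0^1\av{q_2\,\phi'(L_1+L_2-rq_2)}dr=-\av{q_2\,\xi(L_2)}+o(1).
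\]
For a square integrable Poisson functional $F$, the chaos expansion \citep{LP} states that $\av{I_2(\beta)F}$ is the integral of $\beta(p_1,p_2)$ times the mean second difference of $F$ under addition of $p_1$ and $p_2$. For $F=\xi(L_2)$, that mean difference is $\ell(p_1)\ell(p_2)\big(\av{\xi''(L_2)}+O_\delta(\sigma^{-3})\big)$. Lemma~\ref{lem} with $m=2$ gives $\av{\xi''(L_2)}=\av{\phi'''(\sigma\Nn)}+O_\delta(\sigma^{-3})$. Set
\[
B=\iint\beta\,(\ell\otimes\ell)\,d\nu\,d\nu=\tfrac12\av{L^2q}=O(\sigma^2).
\]
Then $\av{q_2\xi(L_2)}=(1-\delta)^2B\av{\phi'''(\sigma\Nn)}+o(1)$. Letting $\delta\to0$ after the limit along the sequence, we obtain
\[
\av{\phi(Z)}=\av{\phi(\sigma\Nn)}+\tfrac16\big(\av{L^3}-6B\big)\av{\phi'''(\sigma\Nn)}+o(1).
\]
Since $\|L\|_k\le C_k\sigma$, we have $\av{Z^3}=\av{L^3}-6B+O(\sigma+\sigma^2\sqrt a)$. This proves Eq.~\eqref{eq:edge}.

\emph{Conclusion.} The two inputs have equal third cumulants and $\sigma-\tilde\sigma\to0$. By Eq.~\eqref{eq:edge}, $\av{\phi(Z)}-\langle\phi(\tilde Z)\rangle\to0$ uniformly over $\mathcal B$.

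Krein's theorem \citep{A} states that every bounded $1$-Lipschitz function $\phi$ is uniformly within $\pi/(2T)$ of an entire function $\phi_*$ of exponential type at most $T$. The difference $\phi_*-\av{\phi(\cdot+\zeta/T)}$ has type at most $T$ and is bounded by $C/T$. Bernstein's inequality thus gives $\phi_*/C\in\mathcal B$. It follows that $\limsup W(Z,\tilde Z)\le\pi/T$. Letting $T\uparrow2\pi$ gives $1/2$.\qed

\end{document}
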